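\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{setspace}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\onehalfspacing

\title{On Wireless Users Who Anticipate\\ Their Provider's Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the wireless market of Gaji\'c, Huang and Rimoldi, a price-taking user may want to leave whichever provider he joins, and equilibrium then requires him to split his demand. We ask whether splitting becomes unnecessary when users foresee the clearing price that their arrival would cause. For two providers it does. A stable association exists for all channels and all differentiable, increasing, strictly concave utilities with vanishing marginal utility, and a descending auction finds one. For logarithmic utilities we also treat larger markets. Three providers and three users may have no stable association, and deciding existence is NP-complete for every fixed number $J\ge3$ of providers. With $J$ fixed, $I$ comparable users, supplies proportional to $I$ and independent channels of bounded density, existence fails with probability only $O(\sqrt{\log I/I})$. Every stable association attains at least half of the total utility of the best association, and this factor is tight.
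\end{abstract}

\section{Introduction and Related Work}

A wireless user who may choose freely among providers weighs the price of each against the quality of his channel to it. When supplies are limited, his choice also changes the prices. Gaji\'c, Huang and Rimoldi \cite{GHR} showed that this feedback can produce an \emph{undecided} user: his arrival raises the price of his provider enough to make the competitor look better, on whichever side he is. They restore equilibrium by letting him buy from both providers, in a ratio that prices alone do not enforce. They also note that their users ignore their own effect on prices.

The undecided user is attracted by a price that he cannot get, since it disappears when he arrives. This suggests a question. \emph{If each user must pick one provider, but evaluates it at the price that would clear its market after he joins, is there an association that nobody wants to leave?} We call such an association stable. It is not enough to let the undecided user pick the better side. His choice moves both prices, other users react, and their reaction may reverse his choice.

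Our contributions are the following. All but the first concern the logarithmic utilities of \cite{GHR}.
\begin{itemize}
\item \emph{Existence in a Duopoly}: Two providers always admit a stable association, for a general class of strictly concave utilities. A descending auction finds one in at most $(I+1)^2$ rounds, where $I$ is the number of users (Theorem \ref{th:duo}).
\item \emph{A Threshold at Three Providers}: Existence can fail with three providers and three users, and neither number can be lowered. Deciding existence is NP-complete for every fixed number $J\ge3$ of providers (Proposition \ref{pr:three} and Theorem \ref{th:np}).
\item \emph{Random Channels}: For fixed $J$, comparable users, supplies proportional to $I$ and independent channels of bounded density, a stable association exists with probability $1-O(\sqrt{\log I/I})$ (Theorem \ref{th:random}).
\item \emph{Efficiency}: A stable association attains at least half of the total utility of the best association, which is tight. It falls short of the optimum with splitting by at most $J$ times the largest payment of a user (Theorem \ref{th:poa}).
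\end{itemize}

The sequel \cite{GHR2} extends the price-taking equilibrium to $J$ providers, with at most $J-1$ users who split. Anticipation of prices has been studied for users who choose how much to bid \cite{JT}, and for buyers and sellers who choose between two markets \cite{EF}. Hong and Garcia \cite{HG} show that base station selection can lack a pure equilibrium, and restore one by taxing the users.

The closest existence results concern congestion games on parallel links. Milchtaich \cite{Mil} proved existence with player-specific costs for unweighted players, and for weighted players on two links. With freely chosen costs he gave a weighted counterexample on three links; Gairing and Klimm \cite{GK} gave one whose costs differ only by player-specific constants. The special case of our game with utilities $a_i\log x$ is the routing game of Georgiou, Pavlides and Philippou \cite{GPP} (see also \cite{GMT}), who proved existence for two links and for three users. In all these games a cost depends on a sum of fixed weights. Costs that depend on the set of users are allowed in \cite{Tak}, but must then be common to all players.

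Our game has both features at once: a clearing price depends on the entire demand curves of the users, and channels make costs player-specific. Theorem \ref{th:duo} extends the two-link theorem of \cite{GPP} to this setting, and Proposition \ref{pr:three} shows that their three-user theorem does not extend. We know of no earlier study of this game for the utilities of \cite{GHR}.

Section \ref{sec:model} defines the game and Section \ref{sec:mono} collects facts about one provider. Sections \ref{sec:duo} and \ref{sec:oligo} treat two and more providers, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation and Model}
\label{sec:model}

There are users $\I=\{1,\ldots,I\}$ and providers $1,\ldots,J$. Provider $j$ owns $Q_j>0$ units of a divisible resource. The channel between user $i$ and provider $j$ is described by an \emph{offset} $g_{ij}>0$, written $g_i(h_{ij})$ in \cite{GHR}. Buying $q$ units from $j$ at unit price $p$ gives the user the payoff $v_i(q/g_{ij})-pq$. We consider two classes of utilities.
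\begin{itemize}
\item \emph{General utilities}: $v_i$ is differentiable, strictly increasing and strictly concave on $(0,\infty)$, with $v_i'(x)\to0$ as $x\to\infty$. We set $v_i(0)=\lim_{x\downarrow0}v_i(x)\ge-\infty$.
\item \emph{Logarithmic utilities}: $v_i(x)=a_i\log(1+x)$ with $a_i>0$. This special case is the model of \cite{GHR}.
\end{itemize}

An offer matters to the user only through the \emph{effective price} $\pi=pg_{ij}$. Let $x_i(\pi)$ maximize $v_i(x)-\pi x$ over $x\ge0$, and let $V_i(\pi)$ be the maximum. Both functions are continuous and nonincreasing, and strictly decreasing where $x_i>0$. Also, $x_i(\pi)$ tends to $\infty$ as $\pi\to0$ and to $0$ as $\pi\to\infty$. The demand for the resource is $q_{ij}(p)=g_{ij}x_i(pg_{ij})$, and the payment is $\pi x_i(\pi)$. For logarithmic utilities the payment is $(a_i-\pi)^+$.

A provider $j$ with a nonempty set $\cS$ of users charges the unique price $p_j^*(\cS)$ at which their total demand is $Q_j$. We put $p_j^*(\emptyset)=0$. For logarithmic utilities this is the revenue-maximizing price of \cite{GHR}. An \emph{association} $\sigma$ assigns each user $i$ to one provider $\sigma(i)$, and $\I_j$ denotes the set of users of $j$. We write $\cS+i$ for $\cS\cup\{i\}$.

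\begin{definition}
An association is \emph{stable} if for all providers $j\neq k$ and all $i\in\I_j$,
\[
V_i\big(g_{ij}\,p_j^*(\I_j)\big)\ \ge\ V_i\big(g_{ik}\,p_k^*(\I_k+i)\big).
\]
\end{definition}

Users thus anticipate prices when they choose a provider, and then request their true demand. Replacing $p_k^*(\I_k+i)$ by $p_k^*(\I_k)$ gives the integer market clearing equilibrium of \cite{GHR}.

\section{Monopoly Case}
\label{sec:mono}

The \emph{unsold supply} $z_j(p,\cS)=Q_j-\sum_{i\in\cS}q_{ij}(p)$ is nondecreasing in $p$ and nonincreasing in $\cS$. For $p>0$,
\begin{equation}
z_j(p,\cS)\le0\iff p\le p_j^*(\cS).
\label{eq:sign}
\end{equation}
Hence $p_j^*(\cS)$ is nondecreasing in $\cS$, and every integer market clearing equilibrium is stable.

In the rest of this section utilities are logarithmic. Then
\begin{equation}
p_j^*(\cS)=\frac{\sum_i a_i}{Q_j+\sum_i g_{ij}},
\label{eq:price}
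\end{equation}
where the sums run over the users of $\cS$ with positive demand. This price can be computed in polynomial time \cite{GHR}. Define
\[
\phi_j(y,\cS)=Q_je^y+\sum_{i\in\cS}V_i(g_{ij}e^y).
\]
Its derivatives in $y$ are, the second outside a finite set,
\begin{align}
\phi_j'(y,\cS)&=Q_je^y-\sum_{i\in\cS}(a_i-g_{ij}e^y)^+=e^yz_j(e^y,\cS),\label{eq:d1}\\
\phi_j''(y,\cS)&=Q_je^y+\sum_{i\in\cS}g_{ij}e^y\,\mathbf 1\{g_{ij}e^y<a_i\}.\label{eq:d2}
\end{align}
So $\phi_j(\cdot,\cS)$ is convex and is minimized at $y=\log p_j^*(\cS)$, read as $-\infty$ if $\cS=\emptyset$. Its infimum $W_j(\cS)$ is the revenue plus the users' payoffs, that is, the sum of the users' utilities. The total network utility of an association is $U_T(\sigma)=\sum_jW_j(\I_j)$.

A user adds more to the total utility than he receives. The next lemma measures the difference.

\begin{lemma}
\label{lem:marg}
Let utilities be logarithmic, $\cS\ne\emptyset$, $i\notin\cS$, $\pi=g_{ij}p_j^*(\cS+i)$ and $s=(a_i-\pi)^+$. Suppose that $0<H^-\le\phi_j''(\cdot,\cS)\le H^+$ between $y^-=\log p_j^*(\cS)$ and $y^+=\log p_j^*(\cS+i)$. Then
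\[
\frac{s^2}{2H^+}\le W_j(\cS+i)-W_j(\cS)-V_i(\pi)\le\frac{s^2}{2H^-}.
\]
\end{lemma}
\begin{IEEEproof}
The middle expression equals $\phi_j(y^+,\cS)-\phi_j(y^-,\cS)$. On $[y^-,y^+]$ the derivative $r=\phi_j'(y,\cS)$ rises from $0$ to $s$. Changing variables, the expression equals $\int_0^s (r/\phi_j'')\,dr$.
\end{IEEEproof}

\section{Duopoly Case}
\label{sec:duo}

Let $J=2$ and $\alpha_i=g_{i1}/g_{i2}$. Price-taking users are divided by a cut: those with $\alpha_i<p_2/p_1$ join provider 1 \cite{GHR}. With anticipation it can happen that no cut is stable.

For example, take logarithmic utilities with $a=(1,2,1)$, supplies $Q_1=Q_2=20$, and offset pairs $(4,5)$, $(4,4)$, $(5,4)$, so that $\alpha_1<\alpha_2<\alpha_3$. A cut that puts user 2 at provider 2 puts user 3 there too. By (\ref{eq:price}), user 3 then has effective price at least $12/28$, and would have at most $10/29$ at provider 1. The other cuts are symmetric. The one-dimensional search of \cite{GHR} is therefore not available.

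\begin{theorem}
\label{th:duo}
With two providers and general utilities, a stable association exists for all supplies and offsets. Algorithm 1 finds one in at most $(I+1)^2$ rounds. For logarithmic utilities with rational data it runs in polynomial time.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:duo}.
\end{IEEEproof}

The algorithm maintains an association and posted prices $p_1,p_2$. We abbreviate $z_j=z_j(p_j,\I_j)$ and write $\bar\jmath$ for the competitor of $j$. User $i$ is \emph{indifferent} if $p_1g_{i1}=p_2g_{i2}$. Each user is \emph{free} or \emph{frozen}, and a frozen user never moves again.

\medskip
\noindent\textbf{Algorithm 1.} Start with $p_1=p_2$ so high that $z_j(p_j,\I)>0$ for both $j$. Every user is free and is placed at a provider that minimizes $p_jg_{ij}$. Repeat the following round.
\begin{enumerate}
\item Lower both prices in proportion until $\min(z_1,z_2)=0$. If $z_1=z_2=0$, stop. Otherwise the provider $j$ with $z_j>0$ is the \emph{bidder}.
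\item Lower $p_j$ alone until $z_j=0$ or some free user of $\bar\jmath$ is indifferent. If $z_j=0$, stop. If neither event ever occurs, set $p_j=0$ and stop. Otherwise select a free indifferent user $i\in\I_{\bar\jmath}$, giving priority to a user moved in the preceding round.
\item If $q_{ij}(p_j)<z_j$, move $i$ to the bidder. Otherwise freeze $i$ at provider $\bar\jmath$.
\end{enumerate}
In steps 1 and 2, prices are left unchanged if the stopping condition already holds.
\medskip

A user is frozen when the bidder has no room for him at the price that would attract him. The bidder may lose customers later, so we must show that no such room opens up. This rests on a monotone quantity.

\begin{lemma}
\label{lem:inv}
During Algorithm 1 prices never rise, $z_1,z_2\ge0$, and each free user is at a provider that minimizes $p_jg_{ij}$. While both prices are positive, neither of the quantities
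\[
R_1=z_1+\frac{p_2}{p_1}z_2,\qquad R_2=z_2+\frac{p_1}{p_2}z_1
\]
ever increases.
\end{lemma}
\begin{IEEEproof}
The first sentence follows from the stopping rules and the test in step 3. By symmetry consider $R_2$. In step 1 the price ratio is fixed and $z_1,z_2$ do not increase. In step 2 with bidder 2 we have $z_1=0$, so $R_2=z_2$ does not increase. With bidder 1 we have $R_2=p_1z_1/p_2$, where $p_2$ is fixed and $p_1,z_1$ are nonnegative and nonincreasing. In step 3 an indifferent user pays the same amount to either provider. Moving him therefore preserves $p_1z_1+p_2z_2=p_2R_2$.
\end{IEEEproof}

\section{Oligopoly Case}
\label{sec:oligo}

Throughout this section utilities are logarithmic. A user with effective price $\pi$ then gains from a move exactly when his new effective price is below $\min(\pi,a_i)$.

\subsection{Three providers}

\begin{proposition}
\label{pr:three}
The market with logarithmic utilities and
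\[
a=(2,1,3),\qquad Q=(13,6,31),\qquad
(g_{ij})=\begin{pmatrix}5&4&100\\1&1&100\\1&100&3\end{pmatrix}
\]
has no stable association. The same holds for all sufficiently close parameters.
\end{proposition}
\begin{IEEEproof}
We use (\ref{eq:price}); all demands below are positive. Suppose an association is stable. Since $p_1^*(\{1,2,3\})=3/10$, the three users can always secure at provider 1 the effective prices $3/2$, $3/10$, $3/10$ or better. At the provider with offset $100$ they would face at least $200/131$, $100/131$, $300/106$, which is worse. So users 1 and 2 are at provider 1 or 2, and user 3 is at provider 1 or 3.

Suppose user 1 is at provider 1.
\begin{itemize}
\item User 2 faces at least $3/19$ at provider 1 and $1/7$ at provider 2, so he is at provider 2.
\item User 3 then faces $5/19$ at provider 1 and $9/34$ at provider 3, so he is at provider 1.
\item User 1 then faces $25/19$, and would face only $12/11$ at provider 2.
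\end{itemize}
Suppose user 1 is at provider 2.
\begin{itemize}
\item User 2 faces at most $4/15$ at provider 1 and $3/11$ at provider 2, so he is at provider 1.
\item User 3 then faces $4/15$ at provider 1 and $9/34$ at provider 3, so he is at provider 3.
\item User 1 then faces $4/5$, and would face only $15/19$ at provider 1.
\end{itemize}
Both cases contradict stability. All comparisons are strict and clearing prices are continuous in the parameters, which gives the last claim.
\end{IEEEproof}

User 1 is undecided again, now because of the reactions of the others. The example is as small as possible. Theorem \ref{th:duo} excludes two providers. With two users, a payoff at a given provider is a nonincreasing function of the number of users there, and every such game has a pure equilibrium \cite{Mil}.

The complexity of the problem changes at the same point. As is usual in such reductions (see \cite{DS}), we attach a hard problem to a game without equilibrium. Here this needs no additional provider.

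\begin{theorem}
\label{th:np}
For every fixed $J\ge3$, it is NP-complete to decide whether a market with logarithmic utilities and rational data has a stable association.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:np}.
\end{IEEEproof}

\subsection{Random channels}

The channels in \cite{GHR} are drawn from continuous distributions. Since Proposition \ref{pr:three} holds on an open set, this does not guarantee existence. It does make failure rare in a large market.

\begin{theorem}
\label{th:random}
Fix $J$ and $K>1$. Consider $I\ge2$ users with logarithmic utilities, where the numbers $a_i$ and $Q_j/I$ lie in $[1/K,K]$. Let the offsets $g_{ij}$ be independent. Assume that each $\log g_{ij}$ has a density bounded by $K$ and that $\Pr(1/K\le g_{ij}\le K)\ge1/K$. Then
\[
\Pr(\text{no association is stable})\le C\sqrt{\frac{\log I}{I}},
\]
where $C$ depends only on $J$ and $K$.
\end{theorem}
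\begin{IEEEproof}
See Appendix \ref{app:random}.
\end{IEEEproof}

The offsets need not be identically distributed. For instance, the theorem covers providers who sell power over independent Rayleigh channels whose mean gain-to-noise ratios lie in a fixed compact subset of $(0,\infty)$.

The smallness of the users does not by itself give the theorem. A user moves prices by order $1/I$, and a union bound over $I$ users with errors of that size says nothing. The proof gains the missing factor by subtracting from $U_T$ an estimate of the term in Lemma \ref{lem:marg}. This is a local analogue of the potential for weighted games with linear latencies \cite{FKS}. We then resample one channel at a time, in the manner of the isolation arguments of \cite{BV}.

\subsection{Efficiency}

The equilibrium with splitting maximizes total utility \cite{GHR,GHR2}. A stable association need not, but the loss is bounded. Let $U_T^*$ be the maximum of $\sum_iv_i(\sum_jq_{ij}/g_{ij})$ over all allocations $q_{ij}\ge0$ with $\sum_iq_{ij}\le Q_j$.

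\begin{theorem}
\label{th:poa}
Let utilities be logarithmic, let $\sigma$ be stable, and let $s_i$ be the payment of user $i$ under $\sigma$. Then
\[
U_T(\sigma)\ge\tfrac12\max_{\sigma'}U_T(\sigma')\qquad\text{and}\qquad U_T(\sigma)\ge U_T^*-J\max_is_i .
\]
The factor $\frac12$ is best possible, even for two users, two providers and a unique stable association.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:poa}.
\end{IEEEproof}

The factor $\frac12$ is familiar from Vetta's valid utility games \cite{Vet}. There each player receives at least his marginal contribution, whereas by Lemma \ref{lem:marg} our users receive at most theirs. In the setting of Theorem \ref{th:random}, the second bound limits the loss of the whole network to $JK$, however many users there are.

\section{Conclusion and Future Directions}
\label{sec:concl}

Anticipation of the clearing price removes the need for splitting in every duopoly of our class. For logarithmic utilities it can fail from three providers on, but it succeeds with high probability in the large random markets of Theorem \ref{th:random}. We have not determined the true decay rate of the failure probability. Our reduction uses large integers, so it leaves open whether the problem is strongly NP-hard for fixed $J$. We also do not know whether uncoordinated profitable moves always reach a stable association in a duopoly.

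\appendix

\subsection{Existence in a duopoly (proof of Theorem \ref{th:duo})}
\label{app:duo}

The demand of any user is unbounded as the price tends to zero. So step 1 ends at positive prices, and step 2 sets $p_j=0$ only if $\I_j=\emptyset$ and no user is free. Consequently, when the algorithm stops, each posted price is the clearing price of its provider.

\emph{Termination.} We claim that a round whose bidder differs from the preceding one freezes a user. If a round with bidder $j$ freezes a user, then $z_j>0=z_{\bar\jmath}$ still holds and $j$ is the next bidder. Suppose instead that it moves $i$ from $\bar\jmath$ to $j$. Right after the move, $z_{\bar\jmath}=q_{i\bar\jmath}(p_{\bar\jmath})$. After the next step 1, user $i$ is still indifferent and $z_{\bar\jmath}\le q_{i\bar\jmath}(p_{\bar\jmath})$. If $\bar\jmath$ is now the bidder, step 2 selects $i$ at once and step 3 freezes him. This proves the claim.

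Thus consecutive rounds without a freeze move users in one direction only, and contain at most $I$ moves. There are at most $I$ freezes. Including the final round, there are at most $I(I+1)+I+1=(I+1)^2$ rounds.

\emph{Stability.} A superscript $f$ marks final values, and a superscript $(k)$ marks values at the moment when user $k$ is frozen. By symmetry consider $i\in\I_1^f$, and put $p'=\alpha_ip_1^f>0$. At the price $p'$, provider 2 would be exactly as good for $i$ as provider 1. It suffices to show that
\begin{equation}
p_2^*(\I_2^f+i)\ge p'.
\label{eq:goal}
\end{equation}
If $p'\le p_2^f$, this follows from the monotonicity of $p_2^*$. So assume $\alpha_i>p_2^f/p_1^f$. By Lemma \ref{lem:inv}, user $i$ is frozen.

Consider the users frozen at provider 1 no earlier than $i$, including $i$. Let $k$ be one of them with the largest $\alpha_k$, and in case of a tie the one frozen last. We claim that
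\begin{equation}
\I_2^{(k)}\subseteq\I_2^f.
\label{eq:incl}
\end{equation}
Let $m\in\I_2^{(k)}$. If $m$ was already frozen at that moment, he stays. Otherwise Lemma \ref{lem:inv} gives
\[
\alpha_m\ge p_2^{(k)}/p_1^{(k)}=\alpha_k\ge\alpha_i>p_2^f/p_1^f .
\]
So $m$ cannot end as a free user of provider 1. Nor can he be frozen at provider 1 after $k$, by the choice of $k$. This proves (\ref{eq:incl}).

Prices never rise, so $p'\le\alpha_kp_1^{(k)}=p_2^{(k)}$ and $p'\le\alpha_ip_1^{(i)}=p_2^{(i)}$. When a user is frozen at provider 1 we have $z_1=0$, and hence $R_2=z_2$. Therefore
\[
z_2(p',\I_2^f)\stackrel{(a)}{\le} z_2\big(p_2^{(k)},\I_2^{(k)}\big)=R_2^{(k)}\stackrel{(b)}{\le} R_2^{(i)}=z_2^{(i)}\stackrel{(c)}{\le} q_{i2}\big(p_2^{(i)}\big)\le q_{i2}(p').
\]
Here $(a)$ uses (\ref{eq:incl}), $(b)$ is Lemma \ref{lem:inv}, and $(c)$ is the reason why $i$ was frozen. Thus $z_2(p',\I_2^f+i)\le0$, and (\ref{eq:sign}) gives (\ref{eq:goal}).

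\emph{Running time.} Step 1 multiplies both prices by $\max_jp_j^*(\I_j)/p_j$. Step 2 sets $p_j$ to the largest of $p_j^*(\I_j)$ and the numbers $p_{\bar\jmath}\,g_{i\bar\jmath}/g_{ij}$ for free $i\in\I_{\bar\jmath}$. After either step, both prices are clearing prices, or one is and $p_2/p_1\in\{1,\alpha_1,\ldots,\alpha_I\}$. For logarithmic utilities, (\ref{eq:price}) shows that all numbers have polynomial length. \hfill$\blacksquare$

\subsection{Hardness (proof of Theorem \ref{th:np})}
\label{app:np}

Stability can be checked with (\ref{eq:price}), so the problem is in NP. We reduce from SUBSET SUM: given positive integers $w_1,\ldots,w_n$ with sum $B$ and an integer $1\le\tau\le B$, is $\tau$ the sum of a subfamily? Let $\epsilon=\epsilon_0/B^2$, where $\epsilon_0>0$ is a sufficiently small rational constant. All constants in $O(\cdot)$ below are absolute.

Take the three users of Proposition \ref{pr:three}, called \emph{large}. For each $w_k$ add a \emph{small} user of weight $w_k$, with willingness to pay $\epsilon w_k$ and offsets
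\[
(\theta w_k,\ w_k,\ \epsilon^2w_k),\qquad\text{where }\theta=\tfrac5{41}\big(\tau+\tfrac12\big)\epsilon^3 .
\]
Keep $Q_1=13$ and $Q_2=6$. Choose $Q_3$ so that the functions
\[
A_1(\omega)=\frac{4+\epsilon(B-\omega)}{15+\theta(B-\omega)},\qquad A_3(\omega)=\frac{3(3+\epsilon\omega)}{Q_3+3+\epsilon^2\omega}
\]
agree at $\omega=\tau$. Then $Q_3=123/4+O(\epsilon B)$, and all data have polynomial length. On $[0,B]$, the function $A_1$ is strictly decreasing and $A_3$ is strictly increasing.

The prices of providers 1 and 3 are always below $1$, so small users have positive demand there. A small user faces at least $\epsilon w_k^2/(6+w_k)\ge\epsilon w_k/7$ at provider 2, and less than $\theta w_k$ at provider 1. He therefore always strictly prefers provider 1 to provider 2.

The small users pay at most $\epsilon B$ in total, and payments are nonincreasing in the price. So they raise the price of any provider $j$ by at most $\epsilon B/Q_j$. Hence all effective prices in the proof of Proposition \ref{pr:three} change by $O(\epsilon B)$, once $Q_3=31$ is replaced by $123/4$. This replacement turns $9/34$ into $4/15$. Every comparison there stays strict, except that of user 3 in the second case. It follows that in a stable association, user 1 is at provider 2 and users 2 and 3 are at provider 1.

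Place the large users in this way. Let small users of total weight $\omega$ be at provider 3, and the others at provider 1. Up to $O(\epsilon B)$, user 1 compares $4/5$ with $3/2$ at provider 1, and user 2 compares $4/15$ with $3/11$ at provider 2. No large user wants the provider with offset $100$. So users 1 and 2 stay. User 3 compares $A_1(\omega)$ with $A_3(\omega)$, and stays if and only if $\omega\ge\tau$.

For a small user, let $\omega'$ be the weight at provider 3 when he is counted there. The ratio of his effective prices at providers 3 and 1 is
\[
\frac{\epsilon^2\cdot\epsilon\omega'/(Q_3+\epsilon^2\omega')}{\theta\,\big(4/15+O(\epsilon B)\big)}=\frac{\omega'}{\tau+\frac12}\big(1+O(\epsilon_0/B)\big).
\]
Since $\omega'$ and $\tau$ are integers in $[1,B]$, he strictly prefers provider 3 if $\omega'\le\tau$ and provider 1 otherwise. Stability thus forces $\omega\le\tau$, and hence $\omega=\tau$. Conversely, if $\omega=\tau$, no user wants to move. So a stable association exists if and only if $\tau$ is a subset sum.

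For $J>3$, add providers with supply $6$, offset $100$ to the large users and offset $w_k$ to the small ones. Every user always strictly prefers provider 1 to these. \hfill$\blacksquare$

\subsection{Random channels (proof of Theorem \ref{th:random})}
\label{app:random}

Put $\eta=\sqrt{\log I/I}$. All constants, including those in $O(\cdot)$, depend only on $J$ and $K$. We may assume that $I$ is large. We use the following bound: if $\pi'<\hat\pi=\min(\pi,a_i)$, then
\begin{equation}
V_i(\pi')-V_i(\pi)=\int_{\log\pi'}^{\log\hat\pi}(a_i-e^t)\,dt\ \ge\ \tfrac12(a_i-\pi')\log\frac{\hat\pi}{\pi'},
\label{eq:gain}
\end{equation}
because the integrand is concave and nonnegative.

\emph{Step 1: Deterministic reference prices.} For $y\in\mathbb R^J$ let
\[
D(y)=\sum_jQ_je^{y_j}+\sum_i\mathbb E\Big[\max_jV_i(g_{ij}e^{y_j})-\max_jV_i(g_{ij})\Big].
\]
The integrands are uniformly Lipschitz in $y$. At any given $y$, ties between effective prices have probability zero. So $D$ is differentiable, and $\partial_jD(y)=e^{y_j}(Q_j-d_j(y))$. Here $d_j(y)$ is the expected demand at $j$ when each user joins the provider that minimizes $g_{ij}e^{y_j}$.

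Let $\bar y$ minimize $D$ on $[-M,M]^J$, for a large constant $M$. If $\bar y_j=M$, then $\partial_jD(\bar y)\ge Ie^M/K-IK>0$, which is impossible. Hence $\partial_jD(\bar y)\ge0$ for all $j$, and $\sum_jd_j(\bar y)\le JKI$.

Suppose that some $\bar y_j=-M$. With probability at least $K^{-J}$, all offsets of a given user lie in $[1/K,K]$. His effective price is then at most $Ke^{-M}$, so he demands at least $(e^M/K^2-1)/K$. For large $M$ this contradicts the bound on $\sum_jd_j(\bar y)$. Thus $\bar y$ is interior and $\nabla D(\bar y)=0$. By (\ref{eq:d2}) there is a constant $c>0$ with
\begin{equation}
\phi_j''(y,\cS)\ge cI\qquad\text{for all $\cS$ and all }|y-\bar y_j|\le1.
\label{eq:convex}
\end{equation}

Let $\sigma^0$, with sets $\I_j^0$, send each user to the provider that minimizes $g_{ij}e^{\bar y_j}$. Put
\[
G_j=\phi_j'(\bar y_j,\I_j^0),\qquad H_j^0=\phi_j''(\bar y_j,\I_j^0),\qquad H_j=\mathbb EH_j^0\ge cI .
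\]
We have $\mathbb EG_j=0$. The users contribute to $G_j$ and to $H_j^0$ independent terms, each with range of length at most $K$. By Hoeffding's inequality, with probability $1-O(I^{-2})$,
\begin{equation}
|G_j|\le KI\eta\quad\text{and}\quad|H_j^0-H_j|\le KI\eta\qquad\text{for all }j.
\label{eq:conc}
\end{equation}

\emph{Step 2: The candidate association.} For a constant $L\ge1$ to be chosen below, define
\[
b_{ij}=\frac{\big[(a_i-g_{ij}e^{\bar y_j+L\eta})^+\big]^2}{2H_j},\qquad\Phi(\sigma)=U_T(\sigma)-\sum_ib_{i\sigma(i)} .
\]
Let $\sigma$, with sets $\I_j$, be the first maximizer of $\Phi$ in a fixed ordering of all associations. We will show that $\sigma$ is stable with the stated probability.

Assume (\ref{eq:conc}). Since $0\le b_{ij}\le K^2/(2cI)$, we have $U_T(\sigma)\ge U_T(\sigma^0)-K^2/(2c)$. The definition of $\sigma^0$ gives $\sum_j\phi_j(\bar y_j,\I_j)\le\sum_j\phi_j(\bar y_j,\I_j^0)$. By (\ref{eq:convex}) and $|G_j|<cI$, we also have $\phi_j(\bar y_j,\I_j^0)-W_j(\I_j^0)\le G_j^2/(2cI)$. Together these give
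\[
\sum_j\big[\phi_j(\bar y_j,\I_j)-W_j(\I_j)\big]\le\frac{K^2}{2c}+\sum_j\frac{G_j^2}{2cI}=O(I\eta^2).
\]
By convexity and (\ref{eq:convex}), the $j$th term on the left is at least
\[
\tfrac12cI\min\big(1,|\log p_j^*(\I_j)-\bar y_j|\big)^2 .
\]
So $|\log p_j^*(\I_j)-\bar y_j|=O(\eta)$. Adding or removing one user changes $\phi_j'$ by at most $K$, and hence changes the log-price by $O(1/I)$. None of these constants depends on $L$. We can therefore fix $L$ so that (\ref{eq:conc}) implies
\begin{equation}
|\log p_j^*(\cS)-\bar y_j|\le L\eta\quad\text{whenever $\cS$ differs from $\I_j$ by at most one user.}
\label{eq:window}
\end{equation}
In particular all these sets are nonempty.

For any $i$ and $j$, let $\pi_{ij}=g_{ij}p_j^*(\I_j+i)$, let $s_{ij}=(a_i-\pi_{ij})^+$, and let
\[
e_{ij}=W_j(\I_j+i)-W_j(\I_j\setminus\{i\})-V_i(\pi_{ij})-b_{ij}.
\]
Moving $i$ from $j=\sigma(i)$ to another provider $k$ does not increase $\Phi$. Hence
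\begin{equation}
V_i(\pi_{ik})-V_i(\pi_{ij})\le e_{ij}-e_{ik}.
\label{eq:local}
\end{equation}
Lemma \ref{lem:marg}, (\ref{eq:convex}) and (\ref{eq:window}) give the first estimate $e_{ij}=O(1/I)$ for all $i,j$.

\emph{Step 3: A sharper estimate.} Call user $i$ \emph{regular} if the $J+1$ numbers $\log a_i$ and $\bar y_j+\log g_{ij}$, $1\le j\le J$, are pairwise at least $4L\eta$ apart. By independence and the density bound, a user is irregular with probability $O(\eta)$. Let $\mathcal E$ be the event that (\ref{eq:conc}) holds and that the number of irregular users exceeds its mean by at most $I\eta$. Hoeffding's inequality gives $\Pr(\mathcal E)=1-O(I^{-2})$. Assume $\mathcal E$.

Let $i$ be regular and $k=\sigma^0(i)$. If $g_{ik}e^{\bar y_k}>a_i$, then $i$ has zero demand at every provider $j$ for all log-prices within $L\eta$ of $\bar y_j$. Otherwise he has positive demand at $k$ throughout this range, and we claim that $\sigma(i)=k$. If $\sigma(i)=j\ne k$, regularity and (\ref{eq:window}) give
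\[
\log\big(\min(\pi_{ij},a_i)/\pi_{ik}\big)\ge2L\eta .
\]
By (\ref{eq:gain}), the left side of (\ref{eq:local}) is then at least a positive constant times $\eta^2=\log I/I$. The right side is $O(1/I)$, a contradiction.

Now let $|y-\bar y_j|\le L\eta$ and compare $\phi_j''(y,\I_j\setminus\{i\})$ with $H_j^0$, term by term in (\ref{eq:d2}). Here $i$ is any user. The supply term changes by $O(I\eta)$. By the preceding paragraph, the term of each regular user other than $i$ changes by $O(\eta)$. The remaining $O(I\eta)$ terms change by at most $K$ each. With (\ref{eq:conc}) we get
\[
\phi_j''(y,\I_j\setminus\{i\})=H_j\big(1+O(\eta)\big).
\]
Lemma \ref{lem:marg} now gives
\[
e_{ij}=\frac{s_{ij}^2\,(1+O(\eta))-\bar s_{ij}^2}{2H_j},\qquad\text{where }\bar s_{ij}=(a_i-g_{ij}e^{\bar y_j+L\eta})^+ .
\]
By (\ref{eq:window}), $0\le\bar s_{ij}\le s_{ij}\le K$ and $s_{ij}-\bar s_{ij}=O(\eta)$. Therefore
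\begin{equation}
|e_{ij}|=O(s_{ij}\,\eta/I)\qquad\text{for all }i,j.
\label{eq:sharp}
\end{equation}

Suppose that $i$ gains by moving from $j=\sigma(i)$ to $k$. Then $s_{ik}>s_{ij}\ge0$. Combining (\ref{eq:gain}), (\ref{eq:local}) and (\ref{eq:sharp}), and dividing by $s_{ik}$, we obtain
\begin{equation}
0<\log\min(\pi_{ij},a_i)-\log\pi_{ik}=O(\eta/I).
\label{eq:narrow}
\end{equation}

\emph{Step 4: Resampling one channel.} Fix $i$, $k$ and all offsets except $g_{ik}$. Call a value of $g_{ik}$ \emph{bad} if, with this value, $\mathcal E$ holds, $\sigma(i)\ne k$, and $i$ gains by moving to $k$.

The numbers $\bar y_j$ and $H_j$ are deterministic. So $\Phi$ does not depend on $g_{ik}$ on the associations that keep $i$ away from $k$. For each bad value, $\sigma$ is the first maximizer among these associations. Hence $\sigma$, the provider $j=\sigma(i)$, the number $\pi_{ij}$ and the function $\phi_k(\cdot,\I_k)$ are the same for all bad values.

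By (\ref{eq:narrow}), $\log\pi_{ik}$ varies by $O(\eta/I)$ over the bad values, and so does $s_{ik}$. The number $y=\log p_k^*(\I_k+i)$ solves $\phi_k'(y,\I_k)=s_{ik}$. By (\ref{eq:convex}) and (\ref{eq:window}), it varies by $O(\eta/I^2)$. Since $\log g_{ik}=\log\pi_{ik}-y$, the logarithms of the bad values lie in an interval of length $O(\eta/I)$.

By independence and the density bound, $g_{ik}$ is bad with probability $O(\eta/I)$. Summing over the $IJ$ pairs $(i,k)$ and adding $1-\Pr(\mathcal E)$, we find that $\sigma$ is unstable with probability $O(\eta)$. \hfill$\blacksquare$

\subsection{Efficiency (proof of Theorem \ref{th:poa})}
\label{app:poa}

Let $p_j$ and $\pi_i$ be the prices and effective prices under $\sigma$, and put $\hat\pi_i=\min(\pi_i,a_i)$. Then $s_i=a_i-\hat\pi_i$ and $V_i(\hat\pi_i)=V_i(\pi_i)$. Let $(q_{ij})$ be any feasible allocation. For each provider $j$ that it uses, let $i_j$ maximize $\hat\pi_i/g_{ij}$ among the users with $q_{ij}>0$, and let $\hat p_j$ be the maximum. We claim that
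\begin{equation}
\hat p_jQ_j\le p_jQ_j+s_{i_j}.
\label{eq:bill}
\end{equation}
This is clear if $\hat p_j\le p_j$. Otherwise $i_j\notin\I_j$, and stability gives $\hat p_j\le p_j^*(\I_j+i_j)$. By (\ref{eq:sign}), the users of $\I_j+i_j$ would pay at least $\hat p_jQ_j$ at the price $\hat p_j$. Of this amount, $i_j$ pays $s_{i_j}$. The others pay at most $p_jQ_j$, since payments are nonincreasing in the price. This proves (\ref{eq:bill}).

With $x_i=\sum_jq_{ij}/g_{ij}$ we have $v_i(x_i)\le V_i(\hat\pi_i)+\hat\pi_ix_i\le V_i(\pi_i)+\sum_j\hat p_jq_{ij}$. Summing over $i$ and using (\ref{eq:bill}),
\[
\sum_iv_i(x_i)\le\sum_iV_i(\pi_i)+\sum_jp_jQ_j+\sum_js_{i_j}=U_T(\sigma)+\sum_js_{i_j},
\]
where the last sum runs over the providers used. This gives the second bound. If the allocation comes from an association, the users $i_j$ are distinct. Then $\sum_js_{i_j}$ is at most the total revenue, which is at most $U_T(\sigma)$. This gives the first bound.

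For tightness take small $\epsilon>0$ and let
\[
a_1=a_2=1,\quad Q_1=Q_2=\epsilon,\quad g_{11}=1,\quad g_{12}=g_{21}=1+2\epsilon,\quad g_{22}=1/\epsilon .
\]
At provider 1, user 1 faces $1/(1+\epsilon)$ whether or not user 2 is present, because user 2 demands nothing at that price. At provider 2 he faces at least $(1+2\epsilon)/(1+3\epsilon)$, which is larger. So user 1 chooses provider 1. User 2 then has positive payoff only at provider 2, and the stable association is unique. Its total utility is $\log(1+\epsilon)+\log(1+\epsilon^2)$. Exchanging the users gives $2\log(1+\epsilon/(1+2\epsilon))$. The ratio tends to $\frac12$ as $\epsilon\to0$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{GHR} V.~Gaji\'c, J.~Huang, and B.~Rimoldi, ``On competing wireless service providers,'' arXiv:0903.1972, 2009.

\bibitem{GHR2} V.~Gaji\'c, J.~Huang, and B.~Rimoldi, ``Competition of wireless providers for atomic users,'' arXiv:1007.1087, 2010.

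\bibitem{JT} R.~Johari and J.~N. Tsitsiklis, ``Efficiency loss in a network resource allocation game,'' \emph{Mathematics of Operations Research}, vol.~29, 2004.

\bibitem{EF} G.~Ellison and D.~Fudenberg, ``Knife-edge or plateau: When do market models tip?'' \emph{Quarterly Journal of Economics}, vol.~118, 2003.

\bibitem{HG} M.~Hong and A.~Garcia, ``Mechanism design for base station association and resource allocation in downlink OFDMA network,'' arXiv:1204.6105, 2012.

\bibitem{Mil} I.~Milchtaich, ``Congestion games with player-specific payoff functions,'' \emph{Games and Economic Behavior}, vol.~13, 1996.

\bibitem{GK} M.~Gairing and M.~Klimm, ``Congestion games with player-specific costs revisited,'' in \emph{Proc. SAGT}, 2013.

\bibitem{GPP} C.~Georgiou, T.~Pavlides, and A.~Philippou, ``Network uncertainty in selfish routing,'' in \emph{Proc. IEEE IPDPS}, 2006.

\bibitem{GMT} M.~Gairing, B.~Monien, and K.~Tiemann, ``Routing (un-)splittable flow in games with player-specific linear latency functions,'' in \emph{Proc. ICALP}, 2006.

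\bibitem{Tak} K.~Takazawa, ``Generalizations of weighted matroid congestion games: Pure Nash equilibrium, sensitivity analysis, and discrete convex function,'' \emph{Journal of Combinatorial Optimization}, vol.~38, 2019.

\bibitem{DS} J.~Dunkel and A.~S. Schulz, ``On the complexity of pure-strategy Nash equilibria in congestion and local-effect games,'' \emph{Mathematics of Operations Research}, vol.~33, 2008.

\bibitem{FKS} D.~Fotakis, S.~Kontogiannis, and P.~Spirakis, ``Selfish unsplittable flows,'' \emph{Theoretical Computer Science}, vol.~348, 2005.

\bibitem{BV} R.~Beier and B.~V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM Journal on Computing}, vol.~35, 2006.

\bibitem{Vet} A.~Vetta, ``Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions,'' in \emph{Proc. IEEE FOCS}, 2002.

\end{thebibliography}

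\end{document}
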